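\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.} }

\begin{document}

\title{Hausdorff Measure of Non-Degenerate Free Boundaries\\ in Optimal Multi-Modes Switching}
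\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching among $m$ modes, with smooth data and an uncontrolled diffusion in $\R^k$. We work in a cylinder where the diffusion is non-degenerate and the profit rates, adjusted for the drift of the switching costs, differ pairwise by at least $\delta$. We prove that the free boundaries have there locally finite parabolic Hausdorff measure of codimension one. This includes the points where several destinations are optimal. For constant non-negative costs satisfying the triangle inequality, the bound is $(m/\delta)^{Cm}$; it does not depend on the costs, and free loops are allowed. For state-dependent non-negative costs with the strict triangle inequality and $g_{ij}+g_{ji}\ge\alpha$, it is $(m/(\alpha\delta))^{Cm}$. In the same setting, values known up to an error $\varepsilon$ determine the optimal decision outside a set of measure $O(\sqrt\varepsilon)$. An example shows that, in every dimension, a bound independent of the costs must grow at least like $2^m$.
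\end{abstract}

\noindent\textbf{Keywords.} Real options, Switching, Variational inequalities, Inter-connected obstacles, Free boundary, Hausdorff measure, Sets of finite perimeter

\noindent\textbf{AMS Classification subjects.} 60G40, 93E20, 35R35, 35K85, 49L25

\section{Introduction}

A power plant can run in any mode of a set $\cI=\{1,\dots,m\}$. Its revenue depends on $k$ market factors, such as the prices of electricity, fuel and emissions, which form a diffusion $X$. In mode $i$ it earns $\psi_i(t,X_t)$ per unit of time, and a move to mode $j$ costs $g_{ij}(t,X_t)$.

For each current mode, the optimal management cuts the space of dates and prices into a waiting region and one switching region for each destination. This partition is what the manager uses, and it raises two questions:

$(i)$ how large can the boundaries between the regions be?

$(ii)$ how accurately can the regions be recovered from an approximate value of the plant?

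\medskip
The value itself is well understood. When $\cL$ denotes the space-time generator of $X$, the value functions solve
\begin{equation}\label{sys}
\min\Big\{v_i-\max_{j\ne i}(v_j-g_{ij}),\ -\cL v_i-\psi_i\Big\}=0,\qquad v_i(T,\cdot)=0,\qquad i\in\cI .
\end{equation}
Positive costs were treated by Djehiche, Hamad\`ene and Popier \cite{DHP} and by El Asri and Hamad\`ene \cite{EH}. El Asri \cite{E}, whose paper is our starting point, allows some costs to vanish. He assumes a strict triangle inequality and a lower bound $\alpha>0$ on $g_{ij}+g_{ji}$. Hamad\`ene and Morlais \cite{HM} only exclude free loops. For the regularity of the $v_i$, see \cite{EF,ADPS,A}.

Less is known about the regions. For one factor and an infinite horizon, explicit solutions with few modes are given in \cite{PLZ}. The closest works in finite horizon are those of Ha and Jeon, for one factor and affine profits. In \cite{HJ1} they prove that the boundary is smooth near regular points with a unique destination, and they exhibit disconnected regions and corners. In \cite{HJ2} they analyse the junctions of boundaries in a three-mode model.

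For a single smooth obstacle, estimates on the measure of the free boundary go back to Brezis and Kinderlehrer \cite{BK} and Caffarelli \cite{C}. They do not apply to (\ref{sys}). The obstacle of mode $i$ has a kink wherever two destinations are equally good, and it carries the free boundaries of the other modes. To our knowledge, no such estimate was known for a general number of modes.

We answer both questions, for all $m$ and $k$, under a local non-degeneracy condition. Let the data be smooth. Consider a cylinder in which $X$ is uniformly elliptic and, for each $i$, the rates $\psi_j+\cL g_{ij}$, $j\in\cI$, differ pairwise by at least $\delta$. In any smaller cylinder, the parabolic Hausdorff measure of codimension one of the whole free boundary is at most
\[
\Big(\frac m\delta\Big)^{Cm}\ \text{ for constant costs,}\qquad
\Big(\frac m{\alpha\delta}\Big)^{Cm}\ \text{ for smooth costs as in \cite{E}.}
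\]
The first bound holds for all non-negative costs with the triangle inequality, strict or not, and does not depend on them. If the triangle inequality holds with a margin $\kappa>0$, we also get a bound which is polynomial in $m$ and $1/\kappa$. With the same constants, an error $\varepsilon$ on the values changes a suitably computed decision only on a set of measure $O(\sqrt\varepsilon)$.

In the opposite direction, suitable start-up costs almost double the perimeter with each additional mode. In an example with $\delta=1/m$, the worst case over constant costs lies between $c\,2^m$ and $m^{Cm}$. We do not close this gap.

The new ingredient is a way to separate competing destinations. If $u$ is the difference of their net values, we cut off in the layer $\{0<u<s|\nabla u|^2\}$, with $s$ small. Smooth fit keeps the switching region out of this layer. The price of the cut-off is the integral of $1/|\nabla u|$ over the layer. Although $1/|\nabla u|$ need not be locally integrable, we bound this integral by the perimeters of the switching regions of the destination modes. An induction on the modes then applies.

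Here is the plan. Section 2 contains the assumptions. Section 3 gives the regularity of the values and describes the optimal rule. The perimeter of the switching regions is estimated in Section 4. Section 5 deals with the Hausdorff measure and the recovery of the rule, and Section 6 with the lower bound. Two lemmas are proved in the appendix.

\section{Assumptions and formulation of the problem}

Fix $T>0$, $k\ge1$ and $m\ge2$. We write $z=(t,x)$. The symbols $\nabla$ and $D^2$ refer to $x$, and $A(t)$ is the section at time $t$ of a set $A$. The state solves $dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s$, where $W$ is a Brownian motion, and
\[
\cL=\partial_t+a:D^2+b\cdot\nabla,\qquad a=\tfrac12\sigma\sigma^*,\qquad a:H=\Tr(aH).
\]
The following assumptions hold throughout.

\medskip\noindent\textbf{(H1)} The functions $b,\sigma,\psi_i$ are $C^\infty$ on $[0,T]\times\R^k$, and $|\nabla b|+|\nabla\sigma|\le\Lambda$. These functions and their derivatives in $(t,x)$ up to order two are bounded by $\Lambda(1+|x|^\gamma)$.

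\medskip\noindent\textbf{(H2)} The costs satisfy $g_{ii}=0$, $g_{ij}\ge0$ and
\[
\mu_{ijl}:=g_{ij}+g_{jl}-g_{il}\ge0 .
\]
We call them \emph{strict} if $\mu_{ijl}>0$ everywhere whenever $j\notin\{i,l\}$. One of two cases occurs.
\begin{itemize}
\item[(A)] The $g_{ij}$ are $C^\infty$ functions of $(t,x)$, bounded by $\Lambda(1+|x|^\gamma)$ together with their derivatives up to order three. They are strict, and $g_{ij}+g_{ji}\ge\alpha$ for $i\ne j$, where $\alpha\in(0,1]$.
\item[(B)] The $g_{ij}$ are constants.
\end{itemize}
Case (A) is the setting of \cite{E} with smooth data. In case (B) the triangle inequality is a normalization, since replacing $g_{ij}$ by the cost of the cheapest route from $i$ to $j$ does not change the values.

\medskip\noindent\textbf{(H3)} Put $\psi_{ij}=\psi_j+\cL g_{ij}$, so that $\psi_{ij}=\psi_j$ in case (B). We are given a cylinder $Q=(t_1,t_2)\times B$, with $B$ an open ball and $0\le t_1<t_2<T$, and numbers $\lambda,\delta\in(0,1]$ such that on $Q$
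\[
a\ge\lambda\,\mathrm{Id},\qquad |\psi_{ij}-\psi_{il}|\ge\delta\quad\text{for all $i$ and all $j\ne l$.}
\]
As $Q$ is connected, the sign of $\psi_{ij}-\psi_{il}$ is constant on it. We write $j\succ_i l$, and say that $j$ is better than $l$, when this sign is positive.

\begin{rem}
Some separation of the rates is needed. With two modes and zero costs one runs the more profitable mode, and any open set is of the form $\{\psi_1>\psi_2\}$ for suitable smooth profits.
\end{rem}

A strategy started from $(t,x)$ in mode $\xi_0=i$ consists of stopping times $t=\tau_0\le\tau_1\le\dots\le T$ and of $\mathcal F_{\tau_n}$-measurable modes $\xi_n$. We take $\xi_n=\xi_{n-1}$ when $\tau_n=T$, and denote by $\xi(s)$ the mode at time $s$. The value is
\[
v_i(t,x)=\sup\E\Big[\int_t^T\psi_{\xi(s)}(s,X_s)ds-\sum_{n\ge1}g_{\xi_{n-1}\xi_n}(\tau_n,X_{\tau_n})\Big],
\]
the supremum being over strategies with a bounded number of switches. By truncation, allowing a square integrable number of switches does not change it. Set
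\[
f_{ij}=v_j-g_{ij},\qquad w_{ij}=v_i-f_{ij}\ge0,\qquad S_{ij}=\{z\in Q:\ w_{ij}(z)=0\}.
\]
For $j\ne i$, $S_{ij}$ is the switching region from $i$ to $j$, while $S_{ii}=Q$. Note the identity
\begin{equation}\label{tri}
w_{ij}+w_{jl}=w_{il}+\mu_{ijl}.
\end{equation}

\begin{defi}
The \emph{optimal rule} $d_i:Q\to\cI$ assigns to $z$ the best mode $j$, for the order $\succ_i$, such that $z\in S_{ij}$. The \emph{continuation region} is $\cC_i=\{d_i=i\}$. The \emph{free boundary} $\Gamma_i$ is the set of points of $Q$ at which $d_i$ is not locally constant.
\end{defi}

We denote by $\cH^s$ the Euclidean Hausdorff measure, and by $\cH^s_{\rm par}$ the Hausdorff measure for the distance $\max(|t-t'|^{1/2},|x-x'|)$. For this distance, space-time has dimension $k+2$. Our aim is to bound $\cH^{k+1}_{\rm par}(\Gamma_i)$ locally. For the total variation $|DF|$ and the perimeter $\Per$ we refer to \cite{AFP}.

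Estimates are made on cylinders $Q'=I'\times B'$ with closure in $Q$. The constants $C$ and $c$ may change from line to line. They depend only on the dimensions of $X$ and $W$ and on $T,\Lambda,\gamma,\lambda,Q,Q'$. Put
\[
K=\frac m{\alpha\delta}\ \text{ in case (A)},\qquad K=\frac m\delta\ \text{ in case (B)},\qquad
\kappa=1\wedge\min_{j\notin\{i,l\}}\inf_Q\mu_{ijl}.
\]
Since $K\ge2$, constants can be absorbed in $K^C$. Finally, $\cN$ stands for a quantity of the form
\begin{equation}\label{N}
\cN=\min\big\{K^{Cm},\ (K/\kappa)^C\big\},
\end{equation}
where the second term is infinite if $\kappa=0$.

\section{The optimal $m$-states switching problem}

\subsection{The number of switches}

We use two known facts for strict costs; see \cite{DHP,EH,HM} and the proof of Theorem 3.1 in \cite{E}. First, $(v_i)_{i\in\cI}$ is a continuous viscosity solution of (\ref{sys}). Second, consider the strategy which leaves its current mode $j$ as soon as some $w_{jl}$, $l\ne j$, vanishes, and then moves to such an $l$. Along it, the sequence
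\begin{equation}\label{mart}
v_{\xi_n}(\tau_n,X_{\tau_n})+\int_t^{\tau_n}\psi_{\xi(s)}(s,X_s)ds-\sum_{r=1}^ng_{\xi_{r-1}\xi_r}(\tau_r,X_{\tau_r}),\qquad n\ge0,
\end{equation}
is a martingale for the filtration $(\mathcal F_{\tau_n})$.

\begin{lem}\label{moment}
In case (A), if this strategy starts in $Q$, its number $N$ of switches satisfies $\E[N^2]^{1/2}\le Cm/\alpha$. In particular it is optimal.
\end{lem}

\pf We shift the values so as to make all costs positive. Similar shifts are used in \cite{E,BCR}. Let $\varphi_i=m^{-1}\sum_lg_{li}$. For $i\ne j$ we have $g_{lj}-g_{li}\le g_{ij}$ for all $l$, and for $l=j$ the left side is at most $g_{ij}-\alpha$. Hence
\begin{equation}\label{gauge}
g_{ij}+\varphi_i-\varphi_j\ge\alpha/m,\qquad i\ne j.
\end{equation}
By Dynkin's formula, (\ref{mart}) remains a martingale when $v_i$, $\psi_i$, $g_{ij}$ are replaced by $v_i-\varphi_i$, $\psi_i+\cL\varphi_i$, $g_{ij}+\varphi_i-\varphi_j$. Since costs are non-negative, $|v_i|\le C(1+|x|^\gamma)$. So, with $\Xi=1+\sup_s|X_s|^C$ and $N_p=N\wedge p$,
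\[
\E[(N_p-n)^+\mid\mathcal F_{\tau_n}]\le\frac{Cm}\alpha\,\E[\Xi\mid\mathcal F_{\tau_n}],\qquad 0\le n\le p.
\]
Multiply by $\one_{\{N_p\ge n\}}$, which is $\mathcal F_{\tau_n}$-measurable, take expectations and sum over $n$. This gives $\E[N_p^2]\le(Cm/\alpha)\E[(N_p+1)\Xi]$. The bound follows from the Cauchy--Schwarz inequality as $p\to\infty$. Letting $n\to\infty$ in (\ref{mart}) gives optimality. $\Box$

\subsection{Regularity of the value functions}

The change of time below is the one used for semiconcavity in \cite{BCQ}. The passage from convexity to a bound on the spatial Hessian is classical; for switching in one dimension see \cite{HJ1}.

\begin{pro}\label{reg}
There is $M\le K^C$ such that the following holds on $Q$ for every $i$.
\begin{itemize}
\item[$(i)$] $v_i$ is $M$-Lipschitz in $(t,x)$, $|D^2v_i|\le M$, and $-\cL v_i\ge\psi_i$ a.e.
\item[$(ii)$] For every $x$, the total variation of $\partial_tv_i(\cdot,x)$ is at most $M$.
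\item[$(iii)$] $\nabla\partial_tv_i\in L^1(Q)$, with norm at most $M$.
\end{itemize}
\end{pro}

\pf Let $\tau=T-t$, and rescale $[t,T]$ to $[0,1]$. The state becomes $Z^z_s=(t+\tau s,Y^z_s)$, where
\[
dY^z_s=\tau\,b(Z^z_s)ds+\sqrt\tau\,\sigma(Z^z_s)dW_s,\qquad Y^z_0=x.
\]
The set of strategies no longer depends on $z$. The payoff of a strategy with switching times $s_n\in[0,1]$ is
\[
\E\Big[\tau\int_0^1\psi_{\xi(s)}(Z^z_s)ds-\sum_ng_{\xi_{n-1}\xi_n}(Z^z_{s_n})\Big].
\]
By (H1), $z\mapsto Z^z$ is twice continuously differentiable in every $L^p$. The suprema in $s$ of $Z^z$ and of its first two derivatives have moments bounded uniformly on $Q$ \cite[Section 2.8]{K}. So the first two derivatives in $z$ of the payoff are bounded by $C$ in case (B), and by $C(1+\E[N^2]^{1/2})$ in case (A). In case (A), Lemma \ref{moment} lets us restrict the supremum to strategies with $\E[N^2]^{1/2}\le Cm/\alpha$. In both cases, therefore, $v_i$ is $M$-Lipschitz and $v_i+M|z|^2$ is convex on $Q$, for some $M\le K^C$.

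We record a consequence for constant costs:
\begin{equation}\label{conv}
g^n\ge g\ \text{ and }\ g^n\to g\quad\Longrightarrow\quad v_i^n\to v_i\ \text{ uniformly on }Q.
\end{equation}
Indeed $v_i^n\le v_i$, the payoff of each strategy with boundedly many switches converges, and the $v^n_i$ are equi-Lipschitz.

For strict costs, $-\cL v_i\ge\psi_i$ holds in the viscosity sense, hence in the sense of distributions \cite{I}. Constant costs become strict when $1/n$ is added off the diagonal, so (\ref{conv}) extends the inequality to all of case (B). The matrix measure $D^2v_i+2M\,\mathrm{Id}$ is non-negative, and
\[
\lambda\Tr(D^2v_i+2M\,\mathrm{Id})\le a:(D^2v_i+2M\,\mathrm{Id})\le CM.
\]
This proves $(i)$, after enlarging $M$. Assertion $(ii)$ holds because $v_i(\cdot,x)$ is Lipschitz and semiconvex.

Finally, the space-time Hessian of $v_i+M|z|^2$ is a non-negative matrix measure of mass at most $CM$. Its spatial block is absolutely continuous. By the Cauchy--Schwarz inequality so are its mixed entries, which gives $(iii)$. $\Box$

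\medskip
We enlarge $M\ge1$ so that these bounds on derivatives also hold for $w_{ij}$, $f_{ij}-f_{il}$ and $\mu_{ijl}$. Let $w$ be one of the non-negative functions $w_{ij}$, $\mu_{ijl}$. Taylor's formula at the point $x-c\nabla w/M$ gives $|\nabla w|^2\le CMw$ on any cylinder with closure in $Q$. Enlarging $M$ again, we may assume on the cylinder under study that
\begin{equation}\label{grad}
|\nabla w|^2\le Mw .
\end{equation}
We shall also use that $\cL w=0$ a.e.\ on $\{w=0\}$. This holds because the weak derivatives of a Lipschitz function vanish a.e.\ on its level sets.

\subsection{The optimal rule}

\begin{pro}\label{rule}
\begin{itemize}
\item[$(i)$] The set $\cC_j$ is open. On it $v_j$ is smooth and $-\cL f_{ij}=\psi_{ij}$ for all $i$.
\item[$(ii)$] $-\cL v_i=\psi_{id_i}$ a.e.\ in $Q$.
\item[$(iii)$] Let the costs be strict and $j\ne i$. Then $S_{ij}$ is empty unless $j\succ_ii$. Moreover $S_{ij}\subset\cC_j$, $S_{ij}=\{d_i=j\}$ up to a null set, and $\Gamma_i=Q\cap\bigcup_{l\ne i}\partial S_{il}$.
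\item[$(iv)$] In the situation of (\ref{conv}), $d_i^n\to d_i$ in measure on $Q$.
\end{itemize}
\end{pro}

\pf Suppose first that the costs are strict. On the open set where $w_{jl}>0$ for all $l\ne j$, the function $v_j$ solves $-\cL v_j=\psi_j$, so it is smooth there. By (\ref{tri}) this set contains $S_{ij}$ for $i\ne j$. At a point of $S_{ij}$ the smooth function $f_{ij}$ touches the supersolution $v_i$ from below. Hence $\psi_{ij}\ge\psi_i$, that is $j\succ_ii$. It follows that $\cC_j$ is exactly the open set above, which proves $(i)$.

On $S_{ij}$ we have $\cL w_{ij}=0$ a.e., so $-\cL v_i=\psi_{ij}$ a.e. This gives $(ii)$, and by (H3) it shows that $d_i=j$ a.e.\ on $S_{ij}$.

Assume that $d_i\equiv j$ near $z$, and that $z\in S_{il}$ with $l\notin\{i,j\}$. Then $w_{il}=f_{ij}-f_{il}$ is smooth near $z$ and has a minimum at $z$, whereas $\cL w_{il}=\psi_{il}-\psi_{ij}<0$. This is impossible. Hence a point outside $\Gamma_i$ lies on no $\partial S_{il}$. The converse is clear, and $(iii)$ follows.

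Now take general constant costs. The set $\cC_j$ is the open set where $w_{jl}>0$ for all $l$ with $\psi_l>\psi_j$. By (\ref{conv}), each of its compact subsets lies in the continuation region of the strict approximations for large $n$. Passing to the limit in the equation gives $(i)$. By (\ref{tri}), $w_{ij}=w_{jl}=0$ implies $w_{il}=0$. Hence $\{d_i=j\}\subset\cC_j$, and $(ii)$ follows as before.

For $(iv)$, strict inequalities $w_{ij}(z)>0$ persist for large $n$. So $(\psi_{d_i^n}-\psi_{d_i})^+\to0$ pointwise and boundedly. By $(ii)$ and (\ref{conv}), $\psi_{d_i^n}-\psi_{d_i}\to0$ in the sense of distributions. Therefore the convergence holds in $L^1_{\rm loc}$, and (H3) concludes. $\Box$

\medskip
For strict costs it is thus optimal to stay in mode $i$ as long as $d_i=i$, and then to move to $d_i$.

\section{Perimeter of the switching regions}

\subsection{Two lemmas}

The proofs of the next two lemmas are in the appendix. The first is used at a fixed time, so that $a$ is a Lipschitz, uniformly elliptic function of $x$.

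\begin{lem}\label{ell}
Let $B_r\subset B$ be a ball of radius $r$, and $0<\rho<r\wedge1$. Let $u\in C^{1,1}(B_r)$ satisfy $|\nabla u|,|D^2u|\le M$, and assume that $F=a:D^2u$ has bounded variation. For $\varepsilon\in(0,1]$ put $q=(|\nabla u|^2+\varepsilon^2)^{1/2}$. Then, with $s_*=c\delta/M^2\le1$ and $c$ small enough,
\begin{align}
\int_{B_{r-\rho}\cap\{0<u<s_*q^2,\ |F|>\delta/2\}}\frac{dx}q&\le(K/\rho)^C\big(1+|DF|(B_r)\big),\label{ell1}\\
\big|B_{r-\rho}\cap\{|\nabla u|<\varepsilon,\ |F|>\delta/2\}\big|&\le\varepsilon\,(K/\rho)^C\big(1+|DF|(B_r)\big).\label{ell2}
\end{align}
\end{lem}

\begin{lem}\label{time}
Let $y$ be a Lipschitz function on an interval, whose derivative has total variation at most $M$. For every Borel function $\phi\ge0$,
\[
\int_{\{|y'|\ge\delta/4\}}\phi(y(t))\,dt\le K^C\int_\R\phi .
\]
\end{lem}

\subsection{Adding one mode}

In this subsection the costs are strict. We work in a cylinder $I\times B_r$ contained in a fixed cylinder with closure in $Q$. For concentric balls $B_{r'}$, $r'\le r$, put
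\[
P_i(r')=\sum_{j\ne i}\int_I\Per(S_{ij}(t);B_{r'})\,dt .
\]

\begin{pro}\label{one}
Let $J\subset\cI\setminus\{i\}$. Assume that in $I\times B_r$ every switch from a mode of $J\cup\{i\}$ leads into $J$: the set $S_{lp}$ misses $I\times B_r$ whenever $l\in J\cup\{i\}$, $p\notin J$ and $p\ne l$. Then, for $0<\rho<(r/2)\wedge1$,
\[
P_i(r-2\rho)\le(K/\rho)^C\,\Sigma,\qquad\text{where }\ \Sigma=1+\sum_{l\in J}P_l(r).
\]
\end{pro}

\pf There are four steps. We may assume $\Sigma<\infty$. Fix $j\in J$ such that $S_{ij}$ meets the cylinder. Then $G:=\psi_{ij}-\psi_i\ge\delta$. For $l\in J$ and small $\varepsilon>0$ put
\[
u_l=f_{ij}-f_{il}=w_{il}-w_{ij},\qquad q_l=(|\nabla u_l|^2+\varepsilon^2)^{1/2}.
\]

\step1 We claim that for $l\in J\setminus\{j\}$, uniformly in $\varepsilon$,
\begin{equation}\label{layer}
\iint_{A_l}\frac{dx\,dt}{q_l}\le(K/\rho)^C\,\Sigma,\qquad
A_l=(I\times B_{r-\rho})\cap\cC_j\cap\cC_l\cap\{0<u_l<s_*q_l^2\}.
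\end{equation}
By Proposition \ref{rule}, for every mode $p$,
\begin{equation}\label{hess}
a:D^2v_p=-\psi_{pd_p}-\partial_tv_p-b\cdot\nabla v_p\quad\text{a.e.}
\end{equation}
The functions $\psi_{pp'}$ and $a:D^2g_{ip}$ are Lipschitz. So Proposition \ref{reg} shows that $F=a:D^2u_l$ satisfies $\int_I|DF(t,\cdot)|(B_r)dt\le K^C\Sigma$.

On $\cC_j\cap\cC_l$ we have $|\cL u_l|=|\psi_{ij}-\psi_{il}|\ge\delta$. Hence one of the inequalities
\begin{equation}\label{three}
|a:D^2u_l|>\delta/2,\qquad|\partial_tu_l|\ge\delta/4,\qquad|b\cdot\nabla u_l|\ge\delta/4
\end{equation}
holds at each point of $A_l$. Where the first holds, we use (\ref{ell1}) at a.e.\ time. Where the second holds, we note that $1/q_l\le u_l^{-1/2}$ and $0<u_l\le K^C$ on $A_l$, and we apply Lemma \ref{time} for each $x$ with $\phi(y)=y^{-1/2}\one_{(0,K^C]}(y)$. Where the third holds, $1/q_l\le C/\delta$. This proves (\ref{layer}).

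\step2 We now isolate the destination $j$. Let $s_0=\frac14\min(s_*,1/M)$. Let $\beta$ be the piecewise linear function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. On $I\times B_r$ define
\[
\chi=\prod_{l\in J\setminus\{j\}}\beta\Big(\frac{u_l}{s_0q_l^2}\Big),\qquad U=\{u_l>0\ \text{ for all }l\in J\setminus\{j\}\}.
\]
On the support of $\chi$ we have $u_l\ge s_0\varepsilon^2/2$ for these $l$, so this support lies in $U$.

On $S_{ij}$ we have $u_l=w_{il}$ and $\nabla u_l=\nabla w_{il}$. By (\ref{grad}), $s_0q_l^2\le u_l/4+s_0\varepsilon^2$ there. Moreover $w_{il}>0$ a.e.\ on $S_{ij}$ for $l\in J\setminus\{j\}$, by Proposition \ref{rule}$(iii)$. Consequently
\begin{equation}\label{chi1}
\chi\one_{S_{ij}}\to\one_{S_{ij}}\quad\text{a.e.\ as }\varepsilon\to0.
\end{equation}

The set $U$ meets no $S_{il}$ with $l\notin\{i,j\}$. It is also contained in $\cC_j$. Indeed, at a point of $S_{jp}$ with $p\ne j$ we have $p\in J$ and $u_p=-\mu_{ijp}<0$. Hence $w=w_{ij}$ solves a scalar obstacle problem in $U$:
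\begin{equation}\label{obst}
\cL w=G\,\one_{\{w>0\}}\quad\text{a.e.\ in }U.
\end{equation}

\step3 We show that for small $\varepsilon$
\begin{equation}\label{chi2}
\iint_{I\times B_{r-\rho}}|\nabla\chi|\le(K/\rho)^C\,\Sigma .
\end{equation}
Differentiating the product gives, a.e.,
\[
|\nabla\chi|\le K^C\sum_{l\in J\setminus\{j\}}q_l^{-1}\one_{U\cap\{u_l<s_0q_l^2\}}.
\]
Let $z\in U\cap(I\times B_{r-\rho})$ satisfy $u_l<s_0q_l^2$. If $z\in\cC_l$, then $z\in A_l$.

Otherwise $z\in S_{lp}\subset\cC_p$ for some $p\in J\setminus\{l\}$. Write $\mu=\mu_{ilp}$. Both $w_{lp}$ and its gradient vanish at $z$. So (\ref{tri}) gives, at $z$,
\[
u_l=u_p+\mu,\qquad\nabla u_l=\nabla u_p+\nabla\mu .
\]
Since $u_p\ge0$, we have $\mu<s_0q_l^2$. By (\ref{grad}), $|q_p-q_l|\le|\nabla\mu|\le q_l/2$.

If $p=j$, then $q_p=\varepsilon$ and $\mu<4s_0\varepsilon^2$. This is impossible for small $\varepsilon$, since $\mu$ has a positive minimum on $\overline Q$. So $p\ne j$, and
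\[
0<u_p<s_0q_l^2\le s_*q_p^2,\qquad 1/q_l\le2/q_p .
\]
Thus $z\in A_p$. In all cases $|\nabla\chi|\le K^C\sum_pq_p^{-1}\one_{A_p}$, and (\ref{chi2}) follows from (\ref{layer}).

\step4 It remains to use the argument of \cite{BK} with the weight $\chi$. Let $0\le\zeta\le1$ have compact support in $B_{r-\rho}$, with $\zeta=1$ on $B_{r-2\rho}$ and $|\nabla\zeta|\le C/\rho$. Put $\theta=\zeta\chi$, and fix $t$ outside a null set.

For $y\in\R^k$ write $\Delta_yf=f(\cdot+y)-f$. If $y$ is small, the support of $\theta(t,\cdot)$ and its translate by $y$ lie in $U(t)$. On this support, (\ref{obst}) and Proposition \ref{reg} give
\[
\dv(a\nabla\Delta_yw)=G\,\Delta_y\one_{\{w>0\}}+e_y,\qquad
\int\theta|e_y|\le|y|\Big(K^C+\int_{B_r}|\nabla\partial_tw|\Big).
\]
Multiply by $\theta\,\vartheta(\Delta_yw)$, where $\vartheta$ is an odd non-decreasing Lipschitz approximation of the sign function, with $|\vartheta|\le1$. After an integration by parts, the term containing $\vartheta'$ is non-positive. So the integral of the left side is at most $CM|y|\int|\nabla\theta|$. Since $w\ge0$,
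\[
\operatorname{sign}(\Delta_yw)\,\Delta_y\one_{\{w>0\}}=|\Delta_y\one_{S_{ij}}|.
\]
Letting $\vartheta$ tend to the sign function, we obtain
\[
\delta\int\theta\,|\Delta_y\one_{S_{ij}}|\le|y|\Big(K^C+CM\int|\nabla\theta|+\int_{B_r}|\nabla\partial_tw|\Big).
\]
Now $|\Delta_y(\chi\one_{S_{ij}})|\le\chi|\Delta_y\one_{S_{ij}}|+|\Delta_y\chi|$. Divide by $|y|$ and let $y\to0$ along each axis. This gives
\[
|D(\chi\one_{S_{ij}})(t,\cdot)|(B_{r-2\rho})\le(K/\rho)^C\Big(1+\int_{B_{r-\rho}}|\nabla\chi|+\int_{B_r}|\nabla\partial_tw|\Big).
\]
We integrate in $t$, use (\ref{chi2}) and Proposition \ref{reg}$(iii)$, and let $\varepsilon\to0$. By (\ref{chi1}) and the lower semicontinuity of the total variation, $\int_I\Per(S_{ij}(t);B_{r-2\rho})dt\le(K/\rho)^C\Sigma$. Summing over $j$ ends the proof. $\Box$

\subsection{The estimate of the perimeter}

\begin{theo}\label{per}
Assume (H1)--(H3). For every $i\in\cI$ and every cylinder $I'\times B'$ with closure in $Q$,
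\[
\sum_{j\in\cI}\int_{I'}\Per\big(\{d_i(t,\cdot)=j\};B'\big)\,dt\le\cN .
\]
\end{theo}

\pf Suppose first that the costs are strict. The set $\{d_i=i\}$ is the complement of the other level sets, so it suffices to bound the perimeters of the $S_{ij}$. Given a small $R>0$, cover $I'\times B'$ by $CR^{-k-1}$ cylinders $I\times B_{R/2}$ with $|I|\le R$.

For some $R\ge K^{-C}$, the modes can be numbered in each $I\times B_R$ so that $S_{ij}$ misses this cylinder when $j>i$. In case (B), number them by decreasing profit rate and use Proposition \ref{rule}$(iii)$. In case (A), (\ref{gauge}) gives
\[
v_j-\varphi_j\ge v_i-\varphi_i+\alpha/m\quad\text{on }S_{ij},\quad j\ne i.
\]
Choose $R$ so that each $v_i-\varphi_i$ oscillates by less than $\alpha/(2m)$ in the cylinder. Then number the modes by decreasing value of $v_i-\varphi_i$ at its centre.

Put $R_i=R(1-i/(2m))$. We have $P_1=0$. Proposition \ref{one}, with $J=\{1,\dots,i-1\}$, $r=R_{i-1}$ and $\rho=R/(4m)$, yields
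\[
P_i(R_i)\le K^C\Big(1+\sum_{l<i}P_l(R_l)\Big).
\]
By induction $P_i(R/2)\le K^{Cm}$. Summing over the cover gives the first bound in (\ref{N}).

For the second bound take $R=c\kappa/M$. Let $J$ be the set of $j\ne i$ such that $S_{ij}$ meets $I\times B_R$. For $j\in J$ we have $w_{ij}<\kappa$ in the whole cylinder. By (\ref{tri}), $w_{jl}>0$ there for all $l\ne j$. So Proposition \ref{one} applies with $\Sigma=1$, and gives $P_i(R/2)\le(K/\kappa)^C$.

Finally, let the costs be constant but not strict, so that $\kappa=0$. Add $1/n$ off the diagonal. The bound $K^{Cm}$ of case (B) does not depend on $n$. It passes to the limit by Proposition \ref{rule}$(iv)$ and lower semicontinuity. $\Box$

\section{Hausdorff measure of the free boundary}

The perimeter ignores null sets, and in general it does not control the topological boundary. To reach the latter we adapt the scheme of \cite{C}. We begin with the set where a mode better than $d_i$ is almost optimal:
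\[
T_{ij}(\eta)=\{z\in Q:\ j\succ_id_i(z),\ w_{ij}(z)\le\eta^2\}.
\]

\begin{pro}\label{tube}
For every cylinder $Q'$ with closure in $Q$ and every $\eta>0$, we have $|T_{ij}(\eta)\cap Q'|\le\cN\eta$.
\end{pro}

\pf Let $w=w_{ij}$. Since $-\cL f_{ij}\ge\psi_{ij}$ and $-\cL v_i=\psi_{id_i}$,
\begin{equation}\label{sub}
\cL w\ge\delta\quad\text{a.e.\ on }\{j\succ_id_i\}.
\end{equation}
So $w$ satisfies one of the inequalities (\ref{three}) at a.e.\ point of $T_{ij}(\eta)$. By (\ref{grad}), $|\nabla w|\le\sqrt M\eta$ on $T_{ij}(\eta)\cap Q'$. We may assume $\eta\le K^{-C}$, since otherwise there is nothing to prove. This rules out the third inequality.

By (\ref{hess}) and Theorem \ref{per}, the spatial variation of $a:D^2w$, integrated in time over a slightly larger cylinder, is at most $\cN$. So (\ref{ell2}), with $\varepsilon=2\sqrt M\eta$, bounds by $\cN\eta$ the measure of the part where the first inequality holds. Lemma \ref{time}, with $\phi=\one_{[0,\eta^2]}$, bounds by $K^C\eta^2$ the measure of the part where the second holds. $\Box$

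\medskip
We can now prove the main result.

\begin{theo}\label{main}
Assume (H1)--(H3). For every $i\in\cI$ and every cylinder $Q'=I'\times B'$ with closure in $Q$,
\[
\cH^{k+1}_{\rm par}(\Gamma_i\cap Q')+\int_{I'}\cH^{k-1}(\Gamma_i(t)\cap B')\,dt\le\min\big\{K^{Cm},\ (K/\kappa)^C\big\}.
\]
In particular, for constant costs the left side is at most $(m/\delta)^{Cm}$, where $C$ does not depend on $m$, on $\delta$ or on the costs.
\end{theo}

\pf We proceed in three steps. Let $D(z,r)$ be the open parabolic ball of centre $z$ and radius $r$.

\step1 Let $\Gamma^{j,r}$ be the set of $z\in\Gamma_i\cap Q'$ such that $d_i(z)=j$, $D(z,r)\subset Q$, and $d_i$ takes no value better than $j$ in $D(z,r)$. The sets $\{w_{il}>0\}$ are open. So $\bigcup_j\Gamma^{j,r}$ increases to $\Gamma_i\cap Q'$ as $r\downarrow0$, and it suffices to bound the measure of $\Gamma^{j,r}$ independently of $r$.

Fix $z\in\Gamma^{j,r}$ and put $w=w_{ij}$. In $D(z,r)$ the sets $\{w>0\}$ and $\{j\succ_id_i\}$ coincide. Moreover $w(z)=0$, and $z$ lies in the closure of $\{w>0\}$ because $z\in\Gamma_i$.

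\step2 Let $\eta<r/3$ be small. Choose $z_0=(t_0,x_0)\in D(z,\eta)$ with $w(z_0)>0$. On $[t_0,t_0+\eta^2]\times\overline B_\eta(x_0)$ consider
\[
\widetilde w=w-c\delta\big(|x-x_0|^2+t-t_0\big).
\]
For small $c$, (\ref{sub}) gives $\cL\widetilde w\ge0$ a.e.\ on $\{w>0\}$. Also $\widetilde w(z_0)>0$, and $\widetilde w\le0$ on $\{w=0\}$. By the maximum principle for strong solutions \cite[Chapter VII]{L}, $\widetilde w$ is positive at some point $z_1$ of the lateral or terminal boundary of this cylinder. Thus $w(z_1)\ge c\delta\eta^2$.

The function $w$ is $M$-Lipschitz in $t$, and $\sqrt w$ is $\sqrt M$-Lipschitz in $x$ by (\ref{grad}). Hence $w>0$ on $D(z_1,K^{-C}\eta)\subset D(z,3\eta)$, and $w\le K^C\eta^2$ on $D(z,3\eta)$. Therefore
\[
|T_{ij}(K^C\eta)\cap D(z,3\eta)|\ge K^{-C}\eta^{k+2}.
\]

\step3 Take a maximal family of disjoint balls $D(z,3\eta)$ with centres in $\Gamma^{j,r}$. By Step 2 and Proposition \ref{tube}, used on a slightly larger cylinder, it has at most $\cN\eta^{-k-1}$ members. The balls $D(z,6\eta)$ cover $\Gamma^{j,r}$. Letting $\eta\to0$ gives $\cH^{k+1}_{\rm par}(\Gamma^{j,r})\le\cN$.

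Each of these balls has a time span $C\eta^2$ and sections of diameter $C\eta$. So Fatou's lemma also gives $\int\cH^{k-1}(\Gamma^{j,r}(t))dt\le\cN$. It remains to sum over $j$ and let $r\downarrow0$. $\Box$

\medskip
Proposition \ref{tube} also answers question $(ii)$ of the introduction. The use of a tolerance to locate a contact set comes from the scalar obstacle problem \cite{BC,No}. For discrete switching systems see \cite{RZ}.

\begin{cor}
Assume (H1)--(H3), and let $Q'$ have its closure in $Q$. Let $\widetilde v_1,\dots,\widetilde v_m$ be measurable, with $|\widetilde v_j-v_j|\le\varepsilon$ on $Q'$. Let $\widetilde d_i(z)$ be the best mode $j$, for $\succ_i$, such that $\widetilde v_i-\widetilde v_j+g_{ij}\le2\varepsilon$ at $z$. Then
\[
|\{\widetilde d_i\ne d_i\}\cap Q'|\le\cN\sqrt\varepsilon .
\]
\end{cor}

\pf The mode $d_i(z)$ passes the test. So if $\widetilde d_i(z)=j\ne d_i(z)$, then $j\succ_id_i(z)$ and $w_{ij}(z)\le4\varepsilon$. This means that $z\in T_{ij}(2\sqrt\varepsilon)$. $\Box$

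\section{Exponential growth in the number of modes}

We now consider start-up costs: $g_{ij}=h_j$ for $i\ne j$, with constants $h_j\ge0$. They fall under case (B), and they are strict when all $h_j$ are positive. Number the modes so that $\psi_1>\dots>\psi_m$ on $Q$. Fix $Q'=I'\times B'$ with closure in $Q$, and put
\[
\Pi(h)=\frac12\sum_j\int_{I'}\Per\big(\{d_m(t,\cdot)=j\};B'\big)dt .
\]
This counts each interface once, and $\Pi(h)\le\int_{I'}\cH^{k-1}(\Gamma_m(t)\cap B')dt$ \cite[Section 4.4]{AFP}. For $h=(h_1,0,\dots,0)$ the modes $2,\dots,m$ communicate freely. Then $\Pi(h)$ measures the boundary of a two-mode problem, with profits $\psi_1$ and $\max_{j\ge2}\psi_j$.

D\'ecamps, Mariotti and Villeneuve \cite{DMV} observed that an investor waits near a point of indifference between two projects. We iterate this effect: each new mode opens a thin region along all the existing interfaces.

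\begin{theo}\label{lower}
Assume (H1), and (H3) with $\psi_{ij}=\psi_j$. For every $h_1>0$ and $\varepsilon>0$ there are $h_2,\dots,h_m>0$ such that
\[
\Pi(h_1,\dots,h_m)\ge(1-\varepsilon)\,2^{m-2}\,\Pi(h_1,0,\dots,0).
\]
\end{theo}

\pf The argument has three steps.

\step1 Let $p<m$, $h_1,\dots,h_p>0$ and $h_{p+1}=\dots=h_m=0$. Then $v_m=v_{p+1}$, so $d_m\le p+1$, and the set $\{d_m=p+1\}$ is open. We claim the following, for a.e.\ $t$ and a.e.\ line $\ell$ of $\R^k$:
\begin{equation}\label{sep}
\text{$d_m(t,\cdot)$ is a.e.\ constant on each compact segment of $\ell\cap B$ on which it is at most $p$.}
\end{equation}

For $j\le p$, on $S_{mj}$ we have $v_j=v_m+h_j>v_m\ge v_l-h_l$ for all $l$. Hence $S_{mj}\subset\cC_j$. Take distinct $j,l\le p$. The function $u=f_{mj}-f_{ml}$ is smooth on $\cC_j\cap\cC_l$, where $\cL u\ne0$. On $S_{mj}\cap S_{ml}$ we have $u=0$ and $\nabla u=0$.

If $\partial_tu\ne0$ at such a point, then $\{u=0\}$ is locally a smooth graph $t=\phi(x)$, and $t$ is a critical value of $\phi$. By Sard's theorem this happens only for a null set of times. Fix any other time. Then $a:D^2u=\cL u\ne0$ on $(S_{mj}\cap S_{ml})(t)$. So this set lies in countably many smooth hypersurfaces, on which one first derivative of $u$ vanishes and $D^2u\ne0$.

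On each of them, the pairs $(x,e)$ with $|e|=1$ and $e\cdot D^2u(x)e=0$ form a null set, by Fubini's theorem. The map sending $(x,e)$ to the line $x+\R e$ is smooth between manifolds of dimension $2k-2$, so it preserves null sets. Hence a.e.\ line meets $(S_{mj}\cap S_{ml})(t)$ only at points where the second derivative of $u$ along the line is non-zero. For $k=1$ this conclusion is immediate.

Take a line with this property for all pairs $j,l$, and a segment as in (\ref{sep}). On it $v_m=\max_{j\le p}f_{mj}$. At each point, the functions attaining the maximum have equal first derivatives and distinct second derivatives along the line. The one with the largest second derivative is the only maximizer nearby, on both sides of the point. So $d_m$ is constant on the segment outside a finite set, which proves (\ref{sep}).

\step2 For a finitely valued function $d$ on an interval, let $V(d)=\frac12\sum_j|D\one_{\{d=j\}}|$ be its essential number of jumps. It is the supremum of the number of changes of value along increasing sequences of Lebesgue points. By slicing \cite[Section 3.11]{AFP} and averaging over directions,
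\begin{equation}\label{crofton}
\Pi(h)=\int_{I'}\int V\big(d_m(t,\cdot)|_{\ell\cap B'}\big)\,d\ell\,dt,
\end{equation}
where $d\ell$ is the suitably normalized invariant measure on lines.

Let $2\le p<m$ and $h_1,\dots,h_{p-1}>0$. Put
\[
h=(h_1,\dots,h_{p-1},0,\dots,0),\qquad h^n=(h_1,\dots,h_{p-1},1/n,0,\dots,0).
\]
Let $d$ and $d^n$ be the corresponding rules for mode $m$, so that $d\le p$. By Proposition \ref{rule}$(iv)$, $d^n\to d$ a.e.\ along a subsequence. Fix $(t,\ell)$ such that this convergence holds a.e.\ on $\ell\cap B'$ and (\ref{sep}) holds for every $d^n$.

Let $x_0<\dots<x_N$ be Lebesgue points of $d$ on $\ell\cap B'$, with consecutive values distinct. Moving them slightly, we may assume that they are Lebesgue points of every $d^n$, and that $d^n(x_r)=d(x_r)$ for large $n$. By (\ref{sep}), $d^n$ must then take the value $p+1$ between $x_{r-1}$ and $x_r$, and it does so on an open interval. Thus $V(d^n)\ge2N$ for large $n$. By (\ref{crofton}) and Fatou's lemma, along the subsequence,
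\[
\liminf_n\Pi(h^n)\ge2\,\Pi(h).
\]

\step3 All these quantities are finite by Theorem \ref{per}. We apply Step 2 for $p=2,\dots,m-1$ in turn. Each time we choose $h_p>0$ so that $\Pi$ is multiplied by at least a factor arbitrarily close to $2$. Lastly we give $h_m$ a small positive value. By Proposition \ref{rule}$(iv)$ and lower semicontinuity, the loss in this last operation is arbitrarily small. $\Box$

\begin{exa}\rm
Let $X$ be a Brownian motion in $\R^k$, $T=1$, $\psi_1=x_1$, and $\psi_j=-(j-2)/m$ for $j\ge2$. Then (H1) holds uniformly in $m$, and (H3) holds in $\{x_1>1\}$ with $\delta=1/m$.

Take $h=(3,0,\dots,0)$. The modes $j\ge3$ are of no use, so $v_1$ and $v_2=v_m$ do not depend on $m$. We have $0\le v_1-v_2\le3$, $v_2\ge0$ and $v_1\le x_1^++1$. Hence $d_m=2$ for $1<x_1<2$.

Suppose that $\Pi(h)=0$ for every cylinder in $(0,1)\times\{x_1>1\}$. Then $d_m=2$ a.e.\ in this region, and so $-\cL(v_1-v_2)=x_1$ there. Testing against translates of a fixed function, we contradict the boundedness of $v_1-v_2$.

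So $\Pi(h)>0$ for some cylinder $I'\times B'$ independent of $m$. Theorems \ref{lower} and \ref{main} give
\[
c\,2^m\le\sup_g\int_{I'}\cH^{k-1}(\Gamma_m(t)\cap B')\,dt\le m^{Cm},
\]
where $g$ ranges over the constant strict costs. Thus the polynomial bound in (\ref{N}) cannot be made independent of the margin $\kappa$.
\end{exa}

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{ell}.} Assume first that $u$ is smooth. Put
\[
H=D^2u,\qquad\nu=\nabla u/q,\qquad P=\mathrm{Id}-\nu\otimes\nu\ge0,\qquad\mathcal E=\Tr(aHPH)\ge0.
\]
Then $\nabla q=H\nu$ and $D^2q=HPH/q+\sum_l\nu_lD^2\partial_lu$. Hence
\begin{equation}\label{boch}
\dv(a\nabla q)=\mathcal E/q+e,\qquad|e|\le|\nabla F|+CM.
\end{equation}
This is the usual Bochner-type identity for the length of a gradient; compare \cite{SZ}. Let $\theta,\omega$ be Lipschitz with values in $[0,1]$, and let $\theta$ have compact support in $B_r$. Testing (\ref{boch}) against $\theta\omega$ gives
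\begin{equation}\label{test}
\int\theta\omega\frac{\mathcal E}q+\int\theta\,\nabla\omega\cdot a\nabla q\le\mathcal R:=CM\int|\nabla\theta|+\int\theta|e|.
\end{equation}

Let $\zeta$ be a cut-off with compact support in $B_r$, equal to $1$ on $B_{r-\rho}$, with $|\nabla\zeta|\le C/\rho$. For each sign take $\theta=\zeta\,\beta(\pm2F/\delta)$, with $\beta$ as in the proof of Proposition \ref{one}. Then $\pm F\ge\delta/4$ on the support of $\theta$, $\theta=1$ on $B_{r-\rho}\cap\{\pm F>\delta/2\}$, and
\[
\mathcal R\le(K/\rho)^C\Big(1+\int_{\operatorname{supp}\zeta}|\nabla F|\Big).
\]
The choice $\omega=1$ in (\ref{test}) gives
\begin{equation}\label{energy}
\int\theta\,\mathcal E/q\le\mathcal R.
\end{equation}
Where $|\nabla u|<\varepsilon$ we have $P\ge\frac12\mathrm{Id}$ and $q\le\sqrt2\,\varepsilon$, so that $\mathcal E/q\ge cF^2/\varepsilon$. This proves (\ref{ell2}).

To prove (\ref{ell1}), put $s=u/q^2$. Then $q\nabla s=\nu-2s\nabla q$, and
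\[
q\,\nabla s\cdot a\nabla q=F-\Tr(aHP)-2s\,\nabla q\cdot a\nabla q .
\]
By the Cauchy--Schwarz inequality, $|\Tr(aHP)|\le(\Tr(aP))^{1/2}\mathcal E^{1/2}\le\delta/16+C\mathcal E/\delta$. If $0<s<s_*$ and $c$ is small, the last term in the display is at most $\delta/16$ in absolute value. So, on the part of the support of $\theta$ where $0<s<s_*$,
\[
\pm\,q\,\nabla s\cdot a\nabla q\ge\delta/8-C\mathcal E/\delta .
\]
Let $\omega_0=\min(s^+/s_*,1)$. Use (\ref{test}) with $\omega=\omega_0$ for the sign $+$, and with $\omega=1-\omega_0$ for the sign $-$. Dropping its first term and using (\ref{energy}), we get
\[
\frac\delta8\int_{\{0<s<s_*\}}\frac\theta q\le\Big(s_*+\frac C\delta\Big)\mathcal R .
\]
Adding the estimates for the two signs gives (\ref{ell1}).

In the general case, let $\varrho_n$ be standard mollifiers, $u_n=u*\varrho_n$ and $F_n=a:D^2u_n$. We have
\[
F_n(x)-(F*\varrho_n)(x)=\int\big(a(x)-a(y)\big):D^2u(y)\,\varrho_n(x-y)\,dy .
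\]
Since $a$ is Lipschitz, the gradient of this function is bounded by $CM$. Hence $\int_{\operatorname{supp}\zeta}|\nabla F_n|\le|DF|(B_r)+CM$ for large $n$. Moreover $u_n\to u$ locally in $C^1$, and $F_n\to F$ a.e. The sets in (\ref{ell1}) and (\ref{ell2}) are defined by strict inequalities, so both estimates pass to the limit by Fatou's lemma. $\Box$

\medskip
\noindent\textit{Proof of Lemma \ref{time}.} Cut the interval each time the variation of $y'$, counted from the previous cut, reaches $\delta/8$. This produces at most $1+8M/\delta$ open intervals, on each of which the essential oscillation of $y'$ is at most $\delta/8$. Suppose that one of them meets $\{|y'|\ge\delta/4\}$ in a set of positive measure. Then, a.e.\ on it, $y'$ has a constant sign and $|y'|\ge\delta/8$. By a change of variables, it contributes at most $(8/\delta)\int_\R\phi$. $\Box$

\begin{thebibliography}{99}
\small
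\bibitem{A} G. Aleksanyan, Optimal regularity in the optimal switching problem, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{ADPS} T. Arnarson, B. Djehiche, M. Poghosyan, H. Shahgholian, A PDE approach to regularity of solutions to finite horizon optimal switching problems, \emph{Nonlinear Anal.} 71 (2009).
\bibitem{BCR} C. B\'en\'ezet, J.-F. Chassagneux, A. Richou, Switching problems with controlled randomisation and associated obliquely reflected BSDEs, arXiv:2001.11308.
\bibitem{BK} H. Brezis, D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, \emph{Indiana Univ. Math. J.} 23 (1974).
\bibitem{BC} F. Brezzi, L. A. Caffarelli, Convergence of the discrete free boundaries for finite element approximations, \emph{RAIRO Anal. Num\'er.} 17 (1983).
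\bibitem{BCQ} R. Buckdahn, P. Cannarsa, M. Quincampoix, Lipschitz continuity and semiconcavity properties of the value function of a stochastic control problem, \emph{NoDEA} 17 (2010).
\bibitem{C} L. A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets, \emph{Boll. Un. Mat. Ital. A} 18 (1981).
\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti, S. Villeneuve, Irreversible investment in alternative projects, \emph{Econom. Theory} 28 (2006).
\bibitem{DHP} B. Djehiche, S. Hamad\`ene, A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{E} B. El Asri, Stochastic optimal multi-modes switching with a viscosity solution approach, arXiv:1102.1256.
\bibitem{EH} B. El Asri, S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, \emph{Appl. Math. Optim.} 60 (2009).
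\bibitem{EF} L. C. Evans, A. Friedman, Optimal stochastic switching and the Dirichlet problem for the Bellman equation, \emph{Trans. Amer. Math. Soc.} 253 (1979).
\bibitem{HJ1} G. Ha, J. Jeon, Consumption and investment with multiple job-switching opportunities, arXiv:2611.00900.
\bibitem{HJ2} G. Ha, J. Jeon, Corners of free boundaries in pairs trading with asymmetric fees, arXiv:2612.10380.
\bibitem{HM} S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67 (2013).
\bibitem{I} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, \emph{Funkcial. Ekvac.} 38 (1995).
\bibitem{K} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{L} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
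\bibitem{No} R. H. Nochetto, A note on the approximation of free boundaries by finite element methods, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 20 (1986).
\bibitem{PLZ} H. Pham, V. Ly Vath, X. Y. Zhou, Optimal switching over multiple regimes, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{RZ} C. Reisinger, Y. Zhang, A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates, arXiv:1808.04747.
\bibitem{SZ} P. Sternberg, K. Zumbrun, Connectivity of phase boundaries in strictly convex domains, \emph{Arch. Rational Mech. Anal.} 141 (1998).
\end{thebibliography}

\end{document}
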